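# The Complexity of Entropic Wasserstein Barycenters in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein barycenters of discrete measures are NP-hard to compute when the dimension is part of the input. We determine whether entropic regularization removes this obstruction when the support of the barycenter is free. Suppose that the marginals lie in a ball of radius $R$, the regularization is $\lambda$, and $L=\max\{2,\lceil R^2/\lambda\rceil\}$. We compute the entropic barycenter to accuracy $\varepsilon$ in time $(L+\log(1/\varepsilon))^{O(L)}$ times a fixed polynomial in the input length. For fixed $L$, this is polynomial in the dimension, the number and size of the marginals, and $\log(1/\varepsilon)$. Under the Exponential Time Hypothesis, the factor $L^{O(L)}$ is optimal, even for two-point marginals. We also sample the doubly regularized barycenter with outer regularization $\tau\le\lambda$ in time $(2\lambda/\tau)^{O(L)}$ times a polynomial, whereas earlier free-support guarantees are exponential in $1/\tau$. In contrast, the debiased Sinkhorn barycenter is NP-hard for every fixed $\lambda$ and $R$, even with two marginals, one of which is a point mass.

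## I. Introduction

We study *free-support entropic barycenters*, which average several discrete distributions under a regularized transport cost. The algorithm must choose both the locations and the masses of the average. The objective is convex in the unknown measure, but the useful locations lie in a continuous space of possibly large dimension.

Barycenters [1] arise whenever the objects being averaged are distributions. They summarize collections of images and point clouds [4], and they merge posteriors computed on separate data shards [28]. With one marginal, the entropic problem is maximum-likelihood estimation of a Gaussian location mixture [12]. When the points are learned features or model parameters, a grid of candidate locations is unaffordable.

Without regularization, the problem is polynomial in fixed dimension [2] and NP-hard in general [3]. Entropic regularization is the standard remedy. To our knowledge, it was open whether a fixed amount of it gives a polynomial-time problem in arbitrary dimension, either for the entropic cost or for its debiased version. Existing global guarantees prescribe the support, assume a nonconvex optimization oracle, or pay exponentially for a second regularizer.

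We answer this question with the following contributions:

- We give an algorithm for the entropic barycenter that is polynomial in the input length and $\log(1/\varepsilon)$ whenever $R^2/\lambda$ is fixed. We prove that its $L^{O(L)}$ dependence is optimal under the Exponential Time Hypothesis.
- We sample doubly regularized barycenters in time polynomial in $1/\tau$ at fixed $R^2/\lambda$.
- We prove that the debiased Sinkhorn barycenter is NP-hard at every fixed regularization. Two marginals suffice, although the unregularized barycenter of two marginals is computable in polynomial time.

## II. Related Work

### A. Barycenter computation

On a prescribed finite support, barycenters are finite convex programs with efficient algorithms [4], [5], [9]. Altschuler and Boix-Adserà [2] treat free support in fixed dimension by implementing a separation oracle for the dual. We follow this strategy with a different oracle. Their hardness theorem [3] concerns the unregularized problem and does not determine the complexity at fixed $R^2/\lambda$.

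Feydy et al. [6] establish the positivity and convexity of Sinkhorn divergences. Luise et al. [7] minimize their average by a Frank–Wolfe method, each step of which requires global minimization over the ambient space. Shen et al. [8] use functional gradient descent, which reaches stationary points and needs further conditions for global optimality. Our Theorem 4 shows that no method for this objective can be polynomial in the input length and $1/\varepsilon$ unless P = NP.

Chizat [10] adds a differential-entropy penalty of strength $\tau$. The free-support guarantees in [10] and in Vaškevičius and Chizat [11] rest on Langevin dynamics on a compact domain and deteriorate exponentially in $1/\tau$. We consider the same objective on $\mathbb R^d$. For one marginal in dimension one, Polyanskiy and Sellke [13] give certified algorithms for the equivalent likelihood problem.

### B. Maximization and sampling of Gaussian mixtures

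The dual oracle maximizes a weighted product of Gaussian mixtures. For $k$ marginals with $n$ atoms in dimension $d$, a net implements it in time $(L/\varepsilon)^{O(d)}$. Maurey's empirical approximation argument [18] gives $(kn)^{O(L/\varepsilon)}$. For a single mixture, Lee et al. [14] combine random projection with polynomial system solving, and Luo et al. [15] extend the projection step to other kernels. These dimension-free bounds are exponential in a power of $1/\varepsilon$.

Several of our ingredients have precedents. Products of Gaussian mixtures are sampled through their component labels in [16]. Our entropy estimate is a sequential plug-in coding argument in the sense of [17]. Separating a few nonconcave directions from a concave remainder appears in [19], [20], and our use of a polynomial solver follows [14]. The outer loop produces an accuracy certificate as in [21]. The lower bounds use variable grouping, as in [26], and the Motzkin–Straus theorem [25].

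## III. Model and Problem Formulation

### A. Marginals and objectives

The input consists of $\lambda>0$, a radius $R$, positive weights $w_1,\dots,w_k$ with sum one, and probability measures
$$
\mu_i=\sum_{j=1}^n\mu_{ij}\delta_{y_{ij}},\qquad \mu_{ij}>0,\quad y_{ij}\in\mathbb R^d,\quad \|y_{ij}\|\le R .
$$
Atoms may be repeated. The entropic transport cost is
$$
\mathrm{OT}_\lambda(\nu,\mu)=\min_{\pi}\int\tfrac12\|x-y\|^2\,d\pi+\lambda\,\mathrm{KL}(\pi\|\nu\otimes\mu),
$$
where $\pi$ ranges over couplings of $\nu$ and $\mu$. The *entropic*, *doubly regularized*, and *Sinkhorn* barycenters respectively minimize
$$
\begin{aligned}
\mathcal E(\nu)&=\sum_iw_i\,\mathrm{OT}_\lambda(\nu,\mu_i),\\
\mathcal E_\tau(\nu)&=\mathcal E(\nu)+\tau\int\nu\log\nu\,dx,\\
\mathcal S(\nu)&=\mathcal E(\nu)-\tfrac12\mathrm{OT}_\lambda(\nu,\nu)-\tfrac12\sum_iw_i\,\mathrm{OT}_\lambda(\mu_i,\mu_i).
\end{aligned}
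$$
We write $\mathcal E^\star$ and $\mathcal S^\star$ for the infima over compactly supported probability measures. We minimize $\mathcal E_\tau$ over probability densities with finite second moment.

An *$\varepsilon$-solution* for $\mathcal E$ or $\mathcal S$ is a finitely supported measure whose objective is within $\varepsilon\lambda$ of the infimum. We take $0<\varepsilon<1$ and set
$$
L=\max\{2,\lceil R^2/\lambda\rceil\}.
$$
Outside the theorem statements, we rescale space so that $\lambda=1$ and $\|y_{ij}\|^2\le L$.

### B. Computation model

All input numbers are rational, and $N$ denotes their total bit length. Running times count bit operations. The exception is Theorem 2, whose output is a continuous random variable. There we use real arithmetic with elementary functions and exact uniform and Gaussian draws.

The objective of a finitely supported measure can be evaluated to high precision in polynomial time by convex programming. Hardness of approximating an optimal value therefore implies hardness of finding an $\varepsilon$-solution.

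Only Theorem 3 uses the following hypothesis, the randomized form of that in [24].

**Assumption 1 (Exponential Time Hypothesis).** No bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $2^{o(v)}$.

## IV. A Product View of the Problem

For potentials $g\in\mathbb R^{k\times n}$, define
$$
\mathcal L(x,g)=\sum_iw_i\Big[\sum_j\mu_{ij}g_{ij}-\log\sum_j\mu_{ij}e^{g_{ij}-\|x-y_{ij}\|^2/2}\Big].
$$
This function is concave in $g$, and $\|\nabla_g\mathcal L\|_1\le2$. Entropic duality (Lemma 1) gives
$$
\mathcal E(\nu)=\max_g\int\mathcal L(x,g)\,d\nu(x).\tag{1}
$$
In particular, $\min_x\mathcal L(x,g)\le\mathcal E^\star$ for every $g$. Since $e^{-\mathcal L(\cdot,g)}$ is a weighted product of $k$ Gaussian mixtures, evaluating this lower bound means finding the product's highest mode.

Fix $g$ and put $a_{ij}=\mu_{ij}e^{g_{ij}-\|y_{ij}\|^2/2}$. Up to a constant, $-\mathcal L(x,g)$ equals
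$$
\Phi(x)=K(x)-\tfrac12\|x\|^2,\qquad K=\sum_iw_iK_i,\qquad K_i(x)=\log\sum_ja_{ij}e^{x\cdot y_{ij}} .
$$
We write $\Phi^\star=\max\Phi$. Each location $x$ defines a distribution on labels,
$$
P_x(i,j)=w_i\,P_x(j\mid i),\qquad P_x(j\mid i)=a_{ij}e^{x\cdot y_{ij}-K_i(x)} .
$$
The mean atom under $P_x$ is $\bar y(x)=\nabla K(x)$. Every maximizer $x^\star$ satisfies $\bar y(x^\star)=x^\star$, so $\|x^\star\|\le\sqrt L$.

## V. Mean-Walk Prediction and Algebraic Correction

### A. The mean walk

An average of atoms drawn from $P_{x^\star}$ would approximate $x^\star$. Algorithm 1 replaces the unknown $x^\star$ by the running average.

**Algorithm 1: Walk$(g,T)$**

1. Set $X_0=0$.
2. For $t=1,\dots,T$, draw $(I_t,J_t)\sim P_{X_{t-1}}$ and set $X_t=X_{t-1}+(y_{I_tJ_t}-X_{t-1})/t$.
3. Return $X_T$ and the sequence of labels.

Global optimality of $x^\star$ limits the relative-entropy cost of this replacement to $O(L/t)$ at step $t$. The total cost is $O(L\log T)$, so $T^{O(L)}$ restarts replace a search through all $(kn)^T$ sequences.

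### B. Algebraic correction

Near a predicted point $x_0$, the function $\Phi$ is strongly concave outside a subspace of dimension $O(L)$. Set
$$
F(z)=\Phi(x_0+z)-\Phi(x_0),\qquad m=\min\{d,8L\},\qquad \rho=2^{-12}L^{-4}.
$$
Let the columns of $U$ approximate the top $m$ eigenvectors of $\nabla^2K(x_0)$, and let $\Pi$ be the orthogonal projector onto their orthogonal complement. For each $u\in[-\rho/4,\rho/4]^m$, iterate
$$
\zeta\leftarrow\zeta+\Pi\nabla F(Uu+\zeta)\tag{2}
$$
from zero, and call the limit $\zeta(u)$. The correction interpolates $\Psi(u)=F(Uu+\zeta(u))$ by a polynomial, maximizes that polynomial, and returns the corresponding point $x_0+Uu+\zeta(u)$.

### C. Assembling the barycenter

We search for potentials in the box $\mathcal Q=[-7L,7L]^{k\times n}$.

**Algorithm 2: Entropic barycenter**

1. Run the cutting-plane procedure of Lemma 3 on $\mathcal Q$.
2. At each query $g_t$, restart Algorithm 1 with $T=2^{31}L^9$, correct every endpoint, and keep the best point $x_t$. Answer with an approximation of $\nabla_g\mathcal L(x_t,g_t)$.
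3. Return $\sum_t\alpha_t\delta_{x_t}$, where $\alpha$ is the probability vector produced by the procedure.

## VI. Theoretical Results

### A. Polynomial-time computation

We first bound the cost of Algorithm 2.

**Theorem 1 (Entropic barycenter).** With probability at least $0.99$, Algorithm 2 returns an $\varepsilon$-solution for $\mathcal E$ with $\mathrm{poly}(kn,\log(L/\varepsilon))$ atoms. Its running time is
$$
N^{O(1)}\big(L+\log(1/\varepsilon)\big)^{O(L)} .
$$

*Proof.* See Appendix B.

*Remark 1 (Decreasing regularization).* We have $(L+\log(1/\varepsilon))^{L}\le L^L/\varepsilon$, so the time is at most $L^{O(L)}(N/\varepsilon)^{O(1)}$. It remains polynomial in $N$ and $1/\varepsilon$ when $L=O(\log N/\log\log N)$.

The same walk supplies a rejection-sampling proposal for the doubly regularized problem.

**Theorem 2 (Doubly regularized barycenter).** For $0<\tau\le\lambda$, the functional $\mathcal E_\tau$ has a unique minimizer. One can draw a point whose law is within total variation $\varepsilon$ of this minimizer in time
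$$
(2\lambda/\tau)^{O(L)}(N/\varepsilon)^{O(1)} .
$$

*Proof.* See Appendix C.

### B. Optimal dependence on the regularization

We next show that the factor $L^{O(L)}$ in Remark 1 is necessary.

**Theorem 3 (Matching lower bound).** Under Assumption 1, no algorithm approximates $\mathcal E^\star$ within $\varepsilon\lambda$ in time $L^{o(L)}(N/\varepsilon)^{O(1)}$. This holds even when every marginal has the form $\frac12(\delta_y+\delta_{-y})$, and $d\le L$, $N=L^{O(1)}$, and $\varepsilon=2^{-L}$.

*Proof.* See Appendix D.

### C. The cost of debiasing

The Sinkhorn objective is also convex in $\nu$ [6], but it admits no analogue of Theorem 1.

**Theorem 4 (Sinkhorn barycenter).** There is an absolute constant $c>0$ with the following property. For all fixed rational $\lambda,R>0$, approximating $\mathcal S^\star$ within $\lambda N^{-c}$ is NP-hard. This holds for $k=2$ with $\mu_1=\delta_0$. It also holds for uniform weights when $k$ is part of the input.

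*Proof.* See Appendix E.

*Remark 2 (Interpretation of the separation).* The term $-\frac12\|x\|^2$ in $\Phi$ makes all but $O(L)$ directions locally concave. Debiasing cancels this term. On the instances in the proof, the barycenter then has to match a prescribed covariance and fourth cumulant as closely as it can. The quality of the best match reveals the sign of a quartic form.

## VII. Conclusion

At fixed $R^2/\lambda$, entropic and doubly regularized barycenters are tractable in arbitrary dimension, while Sinkhorn barycenters are NP-hard. For the entropic barycenter, the parameter dependence is $L^{\Theta(L)}$ under the Exponential Time Hypothesis. These are worst-case results, and the constants in Algorithm 2 are too large for direct use. We have not shown that the dependence on $\tau$ in Theorem 2 is optimal, and Theorem 4 does not address constant accuracy.

## Appendix A. Analytical Preliminaries

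### A. Duality and bounded potentials

**Lemma 1 (Dual potentials).** Identity (1) holds whenever $\nu$ has finite second moment. If $g$ attains the maximum, then
$$
\nu_{ij}(dx)=P_x(j\mid i)\,\nu(dx)/\mu_{ij}
$$
is a probability measure for all $i,j$. If all these measures have means of norm at most $3\sqrt L$, then subtracting $g_{i1}$ from each row $i$ gives a maximizer in $\mathcal Q$.

*Proof.* Let $\mathcal L_i$ be the $i$th bracket in the definition of $\mathcal L$. The regularized cost of any coupling $\pi$ of $\nu$ and $\mu_i$ equals
$$
\int\mathcal L_i(x,g)\,d\nu+\int\mathrm{KL}\big(\pi(\cdot\mid x)\,\|\,P_x(\cdot\mid i)\big)\,d\nu .
$$
The first integral is unchanged when a constant is added to row $i$. Up to a constant, it is at most $\sum_j\mu_{ij}g_{ij}-\max_jg_{ij}$, which tends to $-\infty$ with the oscillation of the row. Hence it has a maximizer. Stationarity there gives $\int P_x(j\mid i)\,d\nu=\mu_{ij}$. Thus $\pi(\cdot\mid x)=P_x(\cdot\mid i)$ defines a coupling, and (1) follows.

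Finally,
$$
0\le\mathrm{KL}(\nu_{ij}\|\nu_{ij'})=g_{ij}-g_{ij'}+(y_{ij}-y_{ij'})\cdot\int x\,d\nu_{ij}+\tfrac12\big(\|y_{ij'}\|^2-\|y_{ij}\|^2\big).
$$
Therefore $g_{ij'}-g_{ij}\le6L+L/2$ for all $j,j'$. ∎

### B. Relative entropy of the walk

Let $Q_T$ be the law of the labels in Algorithm 1. We regard $X_t$, the average of the first $t$ atoms, as a function of the labels.

**Lemma 2 (Mean walk).** For every $x$, the quantity
$$
\Delta(x)=\Phi^\star-\Phi(x)-\tfrac12\|x-\bar y(x)\|^2
$$
is nonnegative, and
$$
\mathrm{KL}(P_x^{\otimes T}\|Q_T)\le T\Delta(x)+L+\tfrac L2\log T.\tag{3}
$$
For every maximizer $x^\star$ and every $z$,
$$
\Phi(z)\ge\Phi^\star-\tfrac12\|z-x^\star\|^2,\tag{4}
$$
$$
Q_T\big\{\|X_T-x^\star\|^2\le2L/T\big\}\ge\tfrac14(e^2T)^{-L}.\tag{5}
$$

*Proof.* Write $\bar y=\bar y(x)$. Direct calculation gives
$$
\begin{aligned}
\mathrm{KL}(P_x\|P_z)&=K(z)-K(x)-\bar y\cdot(z-x)\\
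&=\Phi(z)-\Phi(x)+\tfrac12\|z-\bar y\|^2-\tfrac12\|x-\bar y\|^2\\
&\le\Delta(x)+\tfrac12\|z-\bar y\|^2 .
\end{aligned}
$$
Taking $z=\bar y$ proves $\Delta(x)\ge0$. Taking $x=x^\star$ in the second line proves (4).

Under $P_x^{\otimes T}$, the atoms are independent with mean $\bar y$ and squared norm at most $L$. Hence $\mathbb E\|X_t-\bar y\|^2\le L/t$ for $t\ge1$, and $\|X_0-\bar y\|^2\le L$. The chain rule gives
$$
\mathrm{KL}(P_x^{\otimes T}\|Q_T)=\sum_{t=0}^{T-1}\mathbb E\,\mathrm{KL}(P_x\|P_{X_t})\le T\Delta(x)+\tfrac L2(2+\log T).
$$

At $x=x^\star$ we have $\Delta=0$ and $\bar y=x^\star$. By Markov's inequality, the event $\mathcal A$ in (5) has probability at least $1/2$ under $P_{x^\star}^{\otimes T}$. Data processing and (3) yield
$$
\tfrac12\log\frac1{Q_T(\mathcal A)}-\log2\le L+\tfrac L2\log T,
$$
which is (5). ∎

### C. Accuracy certificates

The next lemma is standard [21], [22]. We include the argument in the form that we use.

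**Lemma 3 (Certificate).** Let $0<\eta<1$. Suppose that an oracle answers each rational $g\in\mathcal Q$ with a rational vector $s$ of polynomial bit length and $\|s\|_1\le3$. With $\mathrm{poly}(kn,\log(L/\eta))$ calls and polynomial additional work, one obtains queries $g_t$, answers $s_t$, and a probability vector $\alpha$ such that
$$
\max_{g\in\mathcal Q}\sum_t\alpha_t\langle s_t,g-g_t\rangle\le\eta.\tag{6}
$$

*Proof.* If some answer is zero, put all the weight on it. Otherwise, run the central-cut ellipsoid method [22, Section 3.2] from a ball centered at zero that contains $\mathcal Q$. At a center outside $\mathcal Q$, cut along a violated facet. At a center $g_t\in\mathcal Q$, keep the half-space $\langle s_t,g-g_t\rangle\ge0$. After polynomially many steps of polynomial bit complexity, the surviving points of $\mathcal Q$ lie in an ellipsoid of volume less than $(\eta/3)^{kn}$.

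Suppose that some $g\in\mathcal Q$ satisfied $\langle s_t,g-g_t\rangle>\eta$ for all $t$. Every point of $\mathcal Q$ within $\ell_\infty$ distance $\eta/3$ of $g$ would survive, contradicting the volume bound. Thus $\max_{g\in\mathcal Q}\min_t\langle s_t,g-g_t\rangle\le\eta$. Solving the dual of this linear program gives $\alpha$. ∎

## Appendix B. Proof of Theorem 1

Set $\eta=\varepsilon/3$. Steps 1–4 fix $g\in\mathcal Q$ and find a point $x$ with
$$
\|x\|\le2\sqrt L,\qquad \Phi(x)\ge\Phi^\star-\eta.\tag{7}
$$

**Step 1: Localization.** For $T=2^{31}L^9$, we have $\sqrt{2L/T}=\rho/8$. By (5), among $L^{O(L)}\log(1/\delta)$ independent walks, some endpoint $x_0$ satisfies $\|x_0-x^\star\|\le\rho/8$ with probability at least $1-\delta$. Each transition may be sampled with total variation error $(e^2T)^{-L}/(8T)$, which at most halves the bound (5).

We apply the correction to every endpoint with a time cutoff, discard outputs outside $B(0,2\sqrt L)$, and compare the remaining values of $\Phi$. It suffices to analyze the successful endpoint. Put $z^\star=x^\star-x_0$.

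**Step 2: Stability of the Hessian.** Let $s=2^{-7}L^{-2}$ and $b_{ij}=P_{x_0}(j\mid i)$. Then
$$
F(z)=\sum_iw_i\log\sum_jb_{ij}e^{z\cdot y_{ij}}-x_0\cdot z-\tfrac12z\cdot z .
$$
We use this formula for $z\in\mathbb C^d$ with $\|z\|\le2s$. The dot product is bilinear and the norm is Hermitian.

Set $\theta=2s\sqrt L\le1/100$. Since $|e^{z\cdot y_{ij}}-1|\le2\theta$, each logarithm is holomorphic. The normalized weights $b_{ij}(z)\propto b_{ij}e^{z\cdot y_{ij}}$ satisfy
$$
|b_{ij}(z)-b_{ij}|\le\frac{4\theta}{1-2\theta}\,b_{ij}\le5\theta b_{ij}.
$$
With $\bar y_i(z)=\sum_jb_{ij}(z)y_{ij}$, we have
$$
I+\nabla^2F(z)=\sum_iw_i\Big[\sum_jb_{ij}(z)y_{ij}y_{ij}^\top-\bar y_i(z)\bar y_i(z)^\top\Big].
$$
Relative to $z=0$, the two terms in each bracket change by at most $5\theta L$ and $11\theta L$ in operator norm. Writing $\Sigma=\nabla^2K(x_0)$, we obtain
$$
\|I+\nabla^2F(z)-\Sigma\|\le16\theta L\le\tfrac14.\tag{8}
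$$
The matrix $\Sigma$ is positive semidefinite with trace at most $L$, so $\|\nabla^2F(z)\|\le2L$. Since $\nabla F(z^\star)=0$ and $F(0)=0$, we also have $|F(z)|\le12Ls^2\le1$.

**Step 3: Eliminating the concave directions.** Every eigenvalue of $\Sigma$ after the $m$th is at most $1/8$. An approximate eigendecomposition therefore gives, in polynomial time, a rational $d\times m$ matrix $U$ with singular values in $[1/2,2]$ and
$$
\|\Pi\Sigma\Pi\|\le\tfrac14 .
$$

For $u\in\mathbb C^m$ with $\|u\|_\infty<\rho$, we have $\|Uu\|\le6\sqrt L\rho\le s$. Consider the map (2) on the ball $\{\zeta\in\Pi\mathbb C^d:\|\zeta\|\le s\}$. Its derivative is $\Pi(I+\nabla^2F)\Pi$, which has norm at most $1/2$ by (8). Its value at zero has norm at most
$$
\|\nabla F(Uu)-\nabla F(z^\star)\|\le2L\big(6\sqrt L\rho+\rho/8\big)\le s/2 .
$$
It is thus a contraction of this ball into itself. Its fixed point $\zeta(u)$ is a uniform limit of holomorphic iterates, so it is holomorphic in $u$. It is real for real $u$, and the iteration computes it at a geometric rate. Consequently, $\Psi$ is holomorphic and bounded by one on $\{\|u\|_\infty<\rho\}$.

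Decompose $z^\star=Uu^\star+\zeta^\star$ with $\zeta^\star=\Pi z^\star$. Then $\|u^\star\|\le\rho/4$ and $\|\zeta^\star\|\le s$. Because $\nabla F(z^\star)=0$, uniqueness of the fixed point gives $\zeta(u^\star)=\zeta^\star$. For the real cube $\mathcal C=[-\rho/4,\rho/4]^m$, it follows that
$$
\max_{\mathcal C}\Psi=\Phi^\star-\Phi(x_0).\tag{9}
$$

**Step 4: Polynomial maximization.** For $u\in\mathcal C$, the function $t\mapsto\Psi(tu)$ is holomorphic and bounded by one on $|t|<4$. By Cauchy's estimate, the Taylor polynomial of $\Psi$ of total degree $D$ has error at most $4^{-D}$ on $\mathcal C$.

Interpolation at $D+1$ Chebyshev nodes has Lebesgue constant at most $1+\frac2\pi\log(D+1)\le D+1$ [27, Chapter 15]. Tensor-product interpolation on $\mathcal C$ reproduces the Taylor polynomial, so its error is at most $2(D+1)^m4^{-D}$. Choose
$$
D=\lceil256L^2+2\log(1/\eta)\rceil .
$$
Then $m\log(D+1)\le8L\sqrt D\le D/2$, and the error is at most $\eta/16$. Evaluating $\Psi$ at the $(D+1)^m$ nodes to $\mathrm{poly}(D)$ bits gives a polynomial $p$ with $|p-\Psi|\le\eta/8$ on $\mathcal C$. It has degree at most $mD$ and dyadic coefficients of $\mathrm{poly}(D)$ bits.

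We use Renegar's theorem [23]: feasibility of $O(m)$ polynomial inequalities of degree at most $D'$ in $m$ real variables, with $b$-bit integer coefficients, is decidable in $b^{O(1)}(mD')^{O(m)}$ bit operations. Bisection on the value and then on the coordinates finds $u\in\mathcal C$ with $p(u)\ge\max_{\mathcal C}p-\eta/8$. This takes $\mathrm{poly}(D)$ calls, since $p$ is $2^{\mathrm{poly}(D)}$-Lipschitz on $\mathcal C$.

By (9), the point $x_0+Uu+\zeta(u)$ is within $3\eta/8$ of optimal. Its norm is at most $\sqrt L+2s$. The remaining slack covers rounding and the comparison of candidates, which proves (7). The total cost is $N^{O(1)}D^{O(L)}\log(1/\delta)$.

**Step 5: Recovering the measure.** Apply Lemma 3. At query $g_t$, compute $x_t$ satisfying (7), so that
$$
\mathcal L(x_t,g_t)\le\mathcal E^\star+\eta .
$$
Answer with a rational $s_t$ satisfying $\|s_t-\nabla_g\mathcal L(x_t,g_t)\|_1\le\eta/(14L)$. For all $g\in\mathcal Q$, concavity gives
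$$
\mathcal L(x_t,g)\le\mathcal E^\star+2\eta+\langle s_t,g-g_t\rangle .
$$
The measure $\nu=\sum_t\alpha_t\delta_{x_t}$ is supported in $B(0,2\sqrt L)$. Lemma 1 therefore restricts the maximum in (1) to $\mathcal Q$, and (6) gives $\mathcal E(\nu)\le\mathcal E^\star+3\eta$. Taking $\delta$ to be $0.01$ divided by the bound on the number of queries completes the proof. ∎

## Appendix C. Proof of Theorem 2

After rescaling, set $\beta=1/\tau\ge1$. Let $\nu_g$ be the density proportional to $e^{-\beta\mathcal L(\cdot,g)}$, or equivalently to $e^{\beta\Phi}$.

**Step 1: The dual problem.** Define $\mathcal D(g)=-\tau\log\int e^{-\beta\mathcal L(x,g)}dx$. For every admissible density $\nu$,
$$
\int\mathcal L(x,g)\,d\nu+\tau\int\nu\log\nu=\mathcal D(g)+\tau\,\mathrm{KL}(\nu\|\nu_g).\tag{10}
$$
Thus $\mathcal D$ is an infimum of concave functions, and $\nabla\mathcal D(g)=\int\nabla_g\mathcal L\,d\nu_g$. Inserting a fixed Gaussian in (10) and arguing as in Lemma 1 shows that $\mathcal D$ has a maximizer $g^\star$.

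Put $\nu^\star=\nu_{g^\star}$. Since $\nabla\mathcal D(g^\star)=0$, the potential $g^\star$ attains (1) for $\nu^\star$. Equations (1) and (10) give $\mathcal E_\tau(\nu^\star)=\mathcal D(g^\star)$ and $\mathcal E_\tau(\nu)\ge\mathcal D(g^\star)+\tau\mathrm{KL}(\nu\|\nu^\star)$. Hence $\nu^\star$ is the unique minimizer. The same equations give
$$
\tau\,\mathrm{KL}(\nu^\star\|\nu_g)\le\mathcal D(g^\star)-\mathcal D(g).\tag{11}
$$

The measure $\nu^\star_{ij}$ of Lemma 1 has logarithmic gradient $\beta(\nabla K(x)-x)+y_{ij}-\nabla K_i(x)$. This gradient has mean zero under $\nu^\star_{ij}$, so the mean of $\nu^\star_{ij}$ has norm at most $\sqrt L+2\sqrt L/\beta\le3\sqrt L$. We may therefore take $g^\star\in\mathcal Q$.

**Step 2: A proposal for $\nu_g$.** Fix $g$. By (4) and (5) with $\lceil2\beta\rceil$ steps, $(2\beta)^{O(L)}\log(1/\delta)$ walks produce a number
$$
\widehat\Phi\in[\Phi^\star,\Phi^\star+L/\beta]
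$$
with probability at least $1-\delta$. It suffices to add $L/\beta$ to the best value found.

Let $\varphi$ be the density of $\mathcal N(0,I/\beta)$, and put $f(x)=\varphi(0)e^{\beta(\Phi(x)-\widehat\Phi)}$. By (4), $\int f\ge e^{-L}$.

With $T=\lfloor\beta\rfloor$, draw labels $\omega\sim Q_T$ and then $x\sim\mathcal N(X_T,I/\beta)$. Define the computable weight
$$
W(x,\omega)=\frac{f(x)\,P_x^{\otimes T}(\omega)}{Q_T(\omega)\,\varphi(x-X_T)} .
$$
For fixed $x$, take the expectation over $\omega\sim P_x^{\otimes T}$. Using $\mathbb E\|x-X_T\|^2\le\|x-\bar y(x)\|^2+L/T$ and (3), we obtain
$$
\mathbb E\log W\le-(\beta-T)\Delta(x)+\frac{\beta L}{2T}+L+\frac L2\log T\le\log B-1,\tag{12}
$$
where $B=e^{2L+1}\beta^{L/2}$.

**Step 3: Rejection sampling.** Integration by parts gives $\mathbb E_{\nu_g}[x\cdot(x-\nabla K(x))]=d/\beta$, and hence $\mathbb E_{\nu_g}\|x\|^2\le2d+L$. For a tolerance $0<\kappa<1/4$, the ball of radius $\varrho=\sqrt{(2d+L)/\kappa}$ thus has $\nu_g$-mass at least $1-\kappa$.

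On this ball, (4) and the bound $|\log(P_x/P_z)|\le2\sqrt L\|x-z\|$ give $\log W\ge\log B-H$, where
$$
H=\log B+L+\tfrac\beta2(\varrho+\sqrt L)^2+2T\sqrt L(\varrho+\sqrt L).
$$
Let $a(x)=P_x^{\otimes T}\{W\le B\}$. Then $\mathbb E\log W\ge\log B-a(x)H$, so (12) implies $a(x)\ge1/H$.

Reject the proposal if $\|x\|>\varrho$ or $W>B$. Otherwise, accept it with probability
$$
\frac WB\cdot\frac1{H\,a(x)} .
$$
Summing over $\omega$ shows that the accepted subprobability density of $x$ is $f(x)/(BH)$ on the ball. The acceptance probability is at least $(1-\kappa)e^{-L}/(BH)$.

To implement the second factor, estimate $a(x)$ from $\lceil H^4/\kappa^2\rceil$ fresh sequences drawn from $P_x^{\otimes T}$, and use $\min\{1,1/(H\widehat a)\}$. This function of $\widehat a$ is $H$-Lipschitz. Its expectation is therefore within $\kappa/H$ of $1/(Ha(x))\ge1/H$, a relative error of at most $\kappa$. We can thus sample $\nu_g$ within total variation $O(\kappa)$ in time $(2\beta)^{O(L)}(N/\kappa)^{O(1)}$.

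**Step 4: Optimizing the potentials.** Apply Lemma 3 with $\eta=\varepsilon^2/(4\beta)$. At each query, estimate $\nabla\mathcal D(g_t)$ within $\eta/(14L)$ in $\ell_1$ by averaging $\nabla_g\mathcal L$ over samples from Step 3. The integrand is bounded. Polynomially many samples of inverse-polynomial accuracy therefore suffice, with total failure probability at most $\varepsilon/4$.

For $\bar g=\sum_t\alpha_tg_t$, concavity and (6) give $\mathcal D(g^\star)\le\mathcal D(\bar g)+2\eta$. By (11) and Pinsker's inequality, $\nu_{\bar g}$ is within total variation $\varepsilon/2$ of $\nu^\star$. A final sample from $\nu_{\bar g}$ with error $\varepsilon/4$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Step 1: Two-point marginals.** Let $\mu_i=\frac12(\delta_{y_i}+\delta_{-y_i})$, where $y_i=\sqrt L\,u_i$ and $\|u_i\|\le1$. For $\nu=\frac12(\delta_x+\delta_{-x})$, the concave function in (1) is stationary at $g=0$. Thus $\mathcal E(\nu)=\mathcal L(x,0)$. Together with $\mathcal E^\star\ge\min_x\mathcal L(x,0)$ and the substitution $z=\sqrt L\,x$, this gives
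$$
\mathcal E^\star=\tfrac12\sum_iw_i\|y_i\|^2-\max_z\Big[\sum_iw_i\log\cosh(z\cdot u_i)-\frac{\|z\|^2}{2L}\Big].\tag{13}
$$

**Step 2: Encoding assignments by angles.** Take a 3-CNF formula with $v$ variables and $M=O(v^3)$ distinct clauses, where $v$ is large. Set
$$
b=\lfloor\tfrac18\log_2v\rfloor,\quad q=2^b,\quad \ell=\lceil v/b\rceil,\quad d=2\ell,\quad L=8\ell .
$$
Split the variables into $\ell$ blocks of $b$ bits, padding the last block. For $\sigma\in\{0,\dots,q-1\}$, define the Fejér weights
$$
\chi_\sigma(\phi)=q^{-2}\Big|\sum_{j=0}^{q-1}e^{2\mathrm ij(\phi-\pi\sigma/q)}\Big|^2 .
$$
They are nonnegative, sum to one, and satisfy $\chi_\sigma(\pi\sigma/q)=1$.

Given angles $\phi_1,\dots,\phi_\ell$, assign each block $a$ independently the value $\sigma$ with probability $\chi_\sigma(\phi_a)$. Let $f_C(\phi)$ be the probability that clause $C$ is satisfied, and let $f=M^{-1}\sum_Cf_C$. Then
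$$
\max f=1\ \text{ if the formula is satisfiable},\qquad \max f\le1-1/M\ \text{ otherwise}.\tag{14}
$$
For each clause, choose three distinct blocks containing its variables. In their angles, $f_C$ is a trigonometric polynomial whose coefficients have modulus at most one. Its frequencies $m$ lie in $(2\mathbb Z)^3$ and satisfy $\|m\|_1\le D:=6q$.

**Step 3: Representing the clauses.** Set $\eta=D^{-D}$ and
$$
\kappa(\theta)=\log\cosh\big(\eta(\cos\theta_1+\cos\theta_2+\cos\theta_3)\big).
$$
We use the product expansion
$$
\log\cosh t=\sum_{j\ge1}\log\Big(1+\frac{4t^2}{(2j-1)^2\pi^2}\Big).\tag{15}
$$
It shows that all Taylor coefficients of $\log\cosh$ have modulus at most one. Its derivatives of positive even order at zero are nonzero integers, namely the signed tangent numbers.

Let $m\in(2\mathbb Z)^3$ with $0<J=\|m\|_1\le D$. Taylor terms of degree below $J$ do not contribute to the Fourier coefficient $\widehat\kappa(m)$. The contribution of degree $J$ has modulus at least
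$$
\frac{(\eta/2)^J}{|m_1|!\,|m_2|!\,|m_3|!}\ge\frac{(\eta/2)^J}{J!}.
$$
The higher terms contribute at most $2(3\eta)^{J+2}$. The ratio of this bound to $(\eta/2)^J/J!$ is $18\eta^26^JJ!\le18(6/D)^D\le1/2$. Hence $|\widehat\kappa(m)|\ge e^{-O(D^2\log D)}$.

Summing over the nonzero frequencies of $f_C$, define
$$
h_C(\theta)=\sum_{m\ne0}\frac{\widehat f_C(m)}{\widehat\kappa(m)}e^{\mathrm im\cdot\theta}.
$$
This is a real trigonometric polynomial with mean zero. For uniform $\theta$,
$$
\mathbb E_\theta[h_C(\theta)\kappa(\phi-\theta)]=f_C(\phi)-\widehat f_C(0).\tag{16}
$$
Since $D=O(v^{1/8})$, we have $\|h_C\|_\infty\le A/2$ for $A=2^{\lceil\sqrt v\rceil}$.

**Step 4: Confinement to a torus.** For a uniform angle $\theta$, let
$$
\psi(r)=\tfrac12\mathbb E\log\cosh(r\cos\theta)-r^2/16 .
$$
By (15), $\psi$ has negative second derivative as a function of $r^2$. Its derivative in $r^2$ at zero is $1/16$, and it tends to $-\infty$. It therefore has a unique maximizer $r_0>0$, with $\psi''(r_0)<0$. The ratio $(\psi(r_0)-\psi(r))/(r-r_0)^2$ extends to a positive continuous function on $[0,\infty)$ with limit $1/16$. Thus, for an absolute constant $c_0>0$,
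$$
\psi(r)\le\psi(r_0)-c_0(r-r_0)^2\qquad(r\ge0).\tag{17}
$$

Write $z=(z_1,\dots,z_\ell)\in(\mathbb R^2)^\ell$ and $e(\theta)=(\cos\theta,\sin\theta)$, and set $\delta=A^{-2}$. We first specify a continuous family of weighted vectors $u$:

- For each block $a$, take $e(\theta)$ in plane $a$, with $\theta$ uniform and total weight $1/(2\ell)$.
- For each clause $C$, take the vector $u_{C,\theta}$ with components $(\eta/r_0)e(\theta_j)$, $j=1,2,3$, in its three planes. Its weight has density $(\delta/M)(1+h_C(\theta)/A)$ with respect to uniform $\theta$.
- Give the remaining weight $1/2-\delta$ to $u=0$.

All weights are positive, and $\|u\|\le1$. The bracket in (13) becomes
$$
\Theta(z)=\frac1\ell\sum_a\psi(\|z_a\|)+\delta\,\Gamma(z),\qquad
\Gamma(z)=\frac1M\sum_C\mathbb E_\theta\Big[\Big(1+\frac{h_C(\theta)}A\Big)\log\cosh(z\cdot u_{C,\theta})\Big].
$$
The function $\Gamma$ is 1-Lipschitz. On the torus $z_a=r_0e(\phi_a)$, identity (16) gives
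$$
\Gamma(z)=\Gamma_0+f(\phi)/A,\qquad \Gamma_0=\widehat\kappa(0)-\frac1{MA}\sum_C\widehat f_C(0).
$$
If $z$ is at distance $t$ from this torus, then by (17), $\Theta(z)$ exceeds its value at a nearest torus point by at most $\delta t-c_0t^2/\ell\le\ell\delta^2/(4c_0)$. Consequently,
$$
\max\Theta=\psi(r_0)+\delta\Gamma_0+A^{-3}\max f+O(\ell A^{-4}).\tag{18}
$$

**Step 5: Discretization.** Replace each uniform angle by $\ell$ equally spaced angles. This gives $\ell^2+M\ell^3+1$ marginals. Their weights still sum to one because $D<\ell$.

For both the continuous and the discrete family, stationarity at a maximizer gives
$$
\|z_a\|\le L\Big(\frac1{2\ell}+\delta\Big)\le5 .
$$
In this region, every argument of $\log\cosh$ lies in $[-5,5]$. A function analytic near a compact interval has geometrically convergent polynomial approximations there [27, Chapter 8]. So $\log\cosh$ is within $e^{-\Omega(\ell)}$ of a polynomial of degree at most $\ell/2$ on $[-5,5]$.

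After this replacement, each integrand is a trigonometric polynomial of degree at most $\ell/2+D<\ell$ in each angle. Its discrete and continuous averages agree. Discretization therefore changes the maximum in (18) by at most $e^{-\Omega(\ell)}$.

Round the atoms and weights at precision $2^{-2L}$, preserving the radius bound and the total weight. This changes (13) by at most $L^{O(1)}2^{-2L}$. The instance has length $L^{O(1)}$. It can be computed, together with the constants in (13) and (18), in time $2^{O(L)}$.

Since $\ell=\Theta(v/\log v)$, all the errors above and $\varepsilon=2^{-L}$ are $o(A^{-3}/M)$. By (14) and (18), an $\varepsilon$-approximation of $\mathcal E^\star$ decides satisfiability. Finally, $L\log L=O(v)$, so time $L^{o(L)}(N/\varepsilon)^{O(1)}$ would be $2^{o(v)}$. This contradicts Assumption 1. ∎

## Appendix E. Proof of Theorem 4

We reduce from the clique problem. The input is a graph on $d$ vertices, with adjacency matrix $A$ and clique number $\omega$, and an integer $2\le t<d$. We must distinguish $\omega\le t$ from $\omega>t$. We assume that $d$ is large in terms of the fixed $\lambda$ and $R$.

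**Step 1: A prescribed fourth cumulant.** Set $\theta=1-1/t$, $p=2d^{-4}$, and $b=p^2/\theta$. Define a random vector $Z_1$ as follows, with independent uniform signs:

- for each edge $\{i,j\}$, it equals $\pm e_i\pm e_j$ with total probability $b$;
- for each vertex $i$, it equals $\pm e_i$ with total probability $p-b\deg(i)\ge0$;
- otherwise, it equals zero.

Independently, let $Z_2$ be $1/d$ times a symmetric vector of four-wise independent uniform signs. Cubic polynomials over a binary field, together with a global sign, give such a vector on a sample space of size $O(d^4)$.

The vector $Z=Z_1+Z_2$ is symmetric, has polynomially many atoms, and satisfies $\|Z\|\le2$. Its covariance is $\sigma^2I$ with $\sigma^2=p+d^{-2}$. The fourth cumulants of $x\cdot Z_1$ and $x\cdot Z_2$ are, respectively,
$$
p\sum_ix_i^4+3b\sum_{i,j}A_{ij}x_i^2x_j^2-3p^2\|x\|^4\qquad\text{and}\qquad-p\sum_ix_i^4 .
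$$
Hence the fourth cumulant of $x\cdot Z$ is
$$
q(x)=3b\Big[\sum_{i,j}A_{ij}x_i^2x_j^2-\theta\|x\|^4\Big],\qquad |q(x)|\le\|x\|^4 .
$$
The Motzkin–Straus theorem [25] states that $\sum_{i,j}A_{ij}x_i^2x_j^2$ has maximum $1-1/\omega$ on the unit sphere. Therefore $q\le0$ if $\omega\le t$. If $\omega>t$, some unit vector $v$ satisfies $q(v)\ge\gamma:=d^{-10}$.

In the original units, let $\mu$ be the law of $d^{-11}Z$. It has rational atoms in $B(0,R)$. After rescaling to $\lambda=1$, it is the law of $rZ$ with $r=\Theta(d^{-11})$. The instance consists of $\delta_0$ with weight $1-w$ and $\mu$ with weight
$$
w=d^{-154}=\Theta(r^{14}).
$$

Put $\Lambda(x)=\log\int e^{x\cdot y}d\mu(y)$, which is nonnegative by Jensen's inequality. For a scalar variable bounded by two, the sixth derivative of the cumulant generating function is bounded everywhere by an absolute constant. Taylor's theorem thus gives
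$$
\Big|\Lambda(x)-\tfrac12r^2\sigma^2\|x\|^2-\tfrac1{24}r^4q(x)\Big|\le Cr^6\|x\|^6\qquad(x\in\mathbb R^d).\tag{19}
$$

**Step 2: Variational bounds.** Maximizing over couplings, define
$$
G(\nu,\mu)=\max_\pi\int x\cdot y\,d\pi-\mathrm{KL}(\pi\|\nu\otimes\mu).
$$
The second moments cancel in $\mathcal S$, and $G(\nu,\delta_0)=0$. Thus
$$
\mathcal S(\nu)=\mathcal F(\nu)+\tfrac w2G(\mu,\mu),\qquad \mathcal F(\nu)=\tfrac12G(\nu,\nu)-w\,G(\nu,\mu).
$$
The constant $G(\mu,\mu)$ is computable in polynomial time, so it suffices to study $\mathcal F$. The Gibbs variational inequality gives
$$
G(\nu,\mu)\le\int\Lambda\,d\nu,\qquad G(\nu,\nu)\le\log\iint e^{x\cdot y}\,d\nu\,d\nu.\tag{20}
$$

Let $\mathcal H$ be the Hilbert space of functions $h(x)=\sum_{j\ge0}\langle T_j,x^{\otimes j}\rangle/j!$, with symmetric tensors $T_j$ and norm
$$
\|h\|_{\mathcal H}^2=\sum_j\|T_j\|_F^2/j!\,.
$$
Its reproducing kernel is $e^{x\cdot y}$. We claim that every positive $h\in\mathcal H$ satisfies
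$$
\tfrac12G(\nu,\nu)\ge\int\log h\,d\nu-\log\|h\|_{\mathcal H}.\tag{21}
$$
For compactly supported $\nu$, the symmetric entropic problem has a continuous potential $f$ such that $e^{f(x)}=\int e^{x\cdot y-f(y)}d\nu(y)$ and $G(\nu,\nu)=2\int f\,d\nu$ [6]. These equations give $\|e^f\|_{\mathcal H}=1$. Jensen's inequality and the reproducing property then give
$$
\int(\log h-f)\,d\nu\le\log\int he^{-f}d\nu=\log\langle h,e^f\rangle_{\mathcal H}\le\log\|h\|_{\mathcal H},
$$
which proves (21). Below we write $V=r^4\sigma^4d/2$.

**Step 3: Lower bound when $\omega\le t$.** By (19),
$$
\Lambda(x)\le P(x):=\tfrac12r^2\sigma^2\|x\|^2+Cr^6\|x\|^6 .
$$
Different degrees are orthogonal in $\mathcal H$, so $\|P\|_{\mathcal H}^2=V+O(r^{12}d^3)\le1$. Since $\Lambda\ge0$ and $w\le1$, the exponential series gives
$$
e^{w\Lambda}\le h:=1+wP+w^2(e^\Lambda-1).
$$
The function $e^\Lambda-1$ vanishes at zero and has squared $\mathcal H$-norm at most $e^{4r^2}-1\le1$. Therefore $\|h\|_{\mathcal H}^2\le1+w^2(\|P\|_{\mathcal H}^2+3w)$. By (20) and (21), every $\nu$ satisfies
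$$
\mathcal F(\nu)\ge\int(\log h-w\Lambda)\,d\nu-\log\|h\|_{\mathcal H}\ge-w^2\Big[\frac V2+O(r^{10})\Big].\tag{22}
$$
The last step uses $r^{12}d^3+w=O(r^{10})$.

**Step 4: A better measure when $\omega>t$.** Complete $v_1=v$ to an orthonormal basis $v_1,\dots,v_d$. Define a finite symmetric measure $\xi$ by placing total mass $\gamma$ on $\pm rv$ and, for each $j$, total mass $r^{-2}(\sigma^2-\gamma\mathbf 1_{j=1})$ on $\pm r^2v_j$. These masses are positive, and their sum $m_\xi$ is at most $r^{-2}$.

The moment tensors $M_j=\int y^{\otimes j}d\xi$ vanish for odd $j$ and satisfy
$$
M_2=r^2\sigma^2I,\qquad\|M_4-\gamma r^4v^{\otimes4}\|_F\le r^6,\qquad\|M_j\|_F\le\int\|y\|^jd\xi\le2r^j\quad(j\ge6).
$$
For $\psi(x)=\int(e^{x\cdot y}-1)\,d\xi(y)$, these relations and (19) give
$$
\|\psi\|_{\mathcal H}^2=V+\frac{\gamma^2r^8}{24}+O(r^{10}),\qquad
\int\Lambda\,d\xi\ge V+\frac{\gamma^2r^8}{24}-O(r^{10}).\tag{23}
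$$
Take $\nu=(1-wm_\xi)\delta_0+w\xi$, noting that $wm_\xi\le1/2$. By (20),
$$
G(\nu,\nu)\le\log\|1+w\psi\|_{\mathcal H}^2\le w^2\|\psi\|_{\mathcal H}^2 .
$$

To bound $G(\nu,\mu)$ from below, couple each atom $x$ of $\xi$ to the conditional law $\mu_x(dy)=e^{x\cdot y-\Lambda(x)}\mu(dy)$. Couple the origin to
$$
\mu'=\frac{\mu-w\int\mu_x\,d\xi(x)}{1-wm_\xi}.
$$
Since $0\le d\mu_x/d\mu\le2$, we have $|d\mu'/d\mu-1|\le2wm_\xi\le1$. Thus $\mu'$ is a probability measure, and $\mathrm{KL}(\mu'\|\mu)\le4w^2m_\xi^2$. Each atom $x$ contributes $\int x\cdot y\,d\mu_x-\mathrm{KL}(\mu_x\|\mu)=\Lambda(x)$, so
$$
G(\nu,\mu)\ge w\int\Lambda\,d\xi-4w^2m_\xi^2 .
$$
Combining these bounds with (23) and $wm_\xi^2=O(r^{10})$ yields
$$
\mathcal F(\nu)\le-w^2\Big[\frac V2+\frac{\gamma^2r^8}{48}-O(r^{10})\Big].\tag{24}
$$

**Step 5: The gap.** We have $r^2=O(d^{-22})=o(\gamma^2)$. The bounds (22) and (24) are therefore separated by $\Omega(w^2\gamma^2r^8)=\Omega(d^{-416})$. The instance is constructed in polynomial time and has length $N\ge d$. An approximation of $\mathcal S^\star$ within $\lambda N^{-417}$ decides whether $\omega>t$.

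For uniform weights, use one copy of $\mu$ and $d^{154}-1$ copies of $\delta_0$. This leaves the objective unchanged and completes the proof. ∎

## References

[1] M. Agueh and G. Carlier, "Barycenters in the Wasserstein space," *SIAM J. Math. Anal.*, 2011.

[2] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters can be computed in polynomial time in fixed dimension," *J. Mach. Learn. Res.*, 2021.

[3] J. M. Altschuler and E. Boix-Adserà, "Wasserstein barycenters are NP-hard to compute," *SIAM J. Math. Data Sci.*, 2022.

[4] M. Cuturi and A. Doucet, "Fast computation of Wasserstein barycenters," *ICML*, 2014.

[5] A. Kroshnin et al., "On the complexity of approximating Wasserstein barycenters," *ICML*, 2019.

[6] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré, "Interpolating between optimal transport and MMD using Sinkhorn divergences," *AISTATS*, 2019.

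[7] G. Luise, S. Salzo, M. Pontil, and C. Ciliberto, "Sinkhorn barycenters with free support via Frank–Wolfe algorithm," *NeurIPS*, 2019.

[8] Z. Shen, Z. Wang, A. Ribeiro, and H. Hassani, "Sinkhorn barycenter via functional gradient descent," *NeurIPS*, 2020.

[9] H. Janati, M. Cuturi, and A. Gramfort, "Debiased Sinkhorn barycenters," *ICML*, 2020.

[10] L. Chizat, "Doubly regularized entropic Wasserstein barycenters," arXiv:2303.11844, 2023.

[11] T. Vaškevičius and L. Chizat, "Computational guarantees for doubly entropic Wasserstein barycenters," *NeurIPS*, 2023.

[12] P. Rigollet and J. Weed, "Entropic optimal transport is maximum-likelihood deconvolution," *C. R. Math.*, 2018.

[13] Y. Polyanskiy and M. Sellke, "Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior," arXiv:2503.20193, 2025.

[14] J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, and W. M. Tai, "Finding the mode of a kernel density estimate," arXiv:1912.07673, 2019.

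[15] X. Luo, C. Musco, and C. Widdershoven, "Dimensionality reduction for general KDE mode finding," *ICML*, 2023.

[16] A. Ihler, E. Sudderth, W. Freeman, and A. Willsky, "Efficient multiscale sampling from products of Gaussian mixtures," *NIPS*, 2003.

[17] A. P. Dawid, "Statistical theory: The prequential approach," *J. Roy. Statist. Soc. A*, 1984.

[18] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[19] S. A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Math. Program.*, 1992.

[20] F. Koehler, H. Lee, and A. Risteski, "Sampling approximately low-rank Ising models: MCMC meets variational methods," *COLT*, 2022.

[21] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

[22] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

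[23] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, 1992.

[24] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, 2001.

[25] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, 1965.

[26] D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," *SIAM J. Comput.*, 2018.

[27] L. N. Trefethen, *Approximation Theory and Approximation Practice*. SIAM, 2013.

[28] S. Srivastava, C. Li, and D. B. Dunson, "Scalable Bayes via barycenter in Wasserstein space," *J. Mach. Learn. Res.*, 2018.
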